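# Hidden Persistence and a Sharp Sparsity Threshold in High-Dimensional Granger Causal Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Theory for high-dimensional vector autoregressions usually assumes a bounded spectral density or a mixing rate. Chaudhry, Xu and Gu (2017) instead assume that the covariance matrix of one window of $p$ lags has condition number at most $\kappa$. We ask how much temporal dependence such a window can conceal. The answer is governed by the exponent
$$\beta=\frac2\pi\arcsin\frac{\kappa-1}{\kappa+1}.$$
For Gaussian autoregressions with non-degenerate noise, the worst relaxation time has exact order $p^{1+\beta}$, whatever the number of series. With $n$ observations, the Lasso Granger estimator keeps its independent-data rate up to sparsity $n^{1/(1+\beta)}$, apart from logarithms. Above that exponent it can lose a power of $n$. The worst-case entrywise error of the sample covariance is $n^{-1/(2+2\beta)+o(1)}$. Despite this slow rate, the de-biased Lasso Granger estimator is asymptotically normal at the usual square-root sparsity, under two conditions on the tested regressor. This holds even when the relaxation time exceeds the sample size.

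## 1 Introduction

A Granger causal analysis regresses one time series on the last $p$ values of $d$ series. The delay between cause and effect is seldom known, so $p$ is often taken large and the Lasso is left to select the relevant lags (Arnold et al., 2007). Guarantees for this procedure need the covariance of the regressors to be well conditioned. They also need the sample covariance to resemble it, which is normally secured by a separate assumption on temporal dependence.

Chaudhry et al. (2017) de-bias the Lasso Granger estimator without quantifying temporal dependence at all. Their assumptions on the design concern the distribution of a single row, that is, of $p$ consecutive observations. This raises a natural question. *Does a well-conditioned lag window force an autoregression to mix, and does it force enough mixing for Granger causal inference?*

The window cannot be ignored, since together with the noise level it nearly determines the process. But it resolves frequencies only to within $1/p$, so a tall spectral peak may escape it by being narrow enough.

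We give three results. First, we find the exact order of the tallest peak, the deepest trough and the longest relaxation time that the window permits. Second, we locate the sparsity level at which the Lasso Granger estimator begins to suffer from this persistence. The critical exponent $1/(1+\beta)$ decreases to $1/2$ as $\kappa\to\infty$. Thus the square-root sparsity used by Chaudhry et al. is the largest power of $n$ that is safe for every condition number. Third, we prove a normal limit for their de-biased estimator with no mixing assumption. The usual route through entrywise concentration of the sample covariance is unavailable, because we show that this concentration fails at rate $n^{-1/2}$.

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 constructs the extremal processes. Section 5 states the theorems, Section 6 builds the worst-case designs, and Section 7 concludes. The remaining proofs are in the appendices.

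## 2 Related Work

Basu & Michailidis (2015) proved restricted eigenvalue and Lasso bounds for Gaussian autoregressions. Their sample size requirement and error bounds grow with the extremes of the spectral density. The bounds of Kock & Callot (2015) involve sums of powers of the companion matrix, and those of Wong et al. (2020) involve mixing coefficients. In our class these quantities can grow polynomially in $p$. Simchowitz et al. (2018) dispense with mixing for least squares, which needs more observations than regressors.

The de-biasing program is due to Javanmard & Montanari (2014). Later normal limits for time series assume quantitative stability or weak dependence, along with a sparsity or $\ell_1$ condition on the precision matrix (Zheng & Raskutti, 2019; Adamek et al., 2023; Deshpande et al., 2023). The closest is Section 7.2 of Deshpande et al., which treats the same estimator as we do under a sparse precision matrix and spectral bounds. We follow its strategy of comparing the de-biasing matrix with the precision matrix, and remove the spectral bounds.

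Our first theorem is related to Steklov's problem on the growth of orthogonal polynomials (Aptekarev et al., 2016). For scalar weights satisfying $1\le w\le\kappa$ pointwise, Denisov (2016) gives polynomial lower bounds and records Nazarov's upper bound, with different exponents. That hypothesis is stronger than a bound on one Toeplitz matrix, and we do not study it. The closest result under a window hypothesis is by Bessonov (2016), who derives a Muckenhoupt condition for scalar continuous systems, without a sharp exponent. We need matrix polynomials, lower as well as upper bounds, and the distance of the zeros from the circle.

Several tools are borrowed. Appendix A uses the matrix Christoffel–Darboux formula (Delsarte et al., 1978), the two-component kernel of de Branges & Rovnyak (1966), and the idea behind Wielandt's inequality. The Hilbert matrix in Section 4 also appears in the prediction theory of fractional noise (Inoue, 2008). The chaining argument follows Rudelson & Vershynin (2008) and Krahmer et al. (2014), and the deterministic Lasso argument follows Bickel et al. (2009).

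**Notation** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $^*$ for the adjoint of a matrix. For a matrix polynomial $P$ of degree at most $p$, let $\|P\|_{\mathbb T}=\max_{|z|=1}\|P(z)\|$. We use Bernstein's inequalities
$$\|P'\|_{\mathbb T}\le p\|P\|_{\mathbb T},\qquad \max_{|z|=R}\|P(z)\|\le (R/r)^p\max_{|z|=r}\|P(z)\|\quad(R\ge r).\tag{2.1}$$
By the first, $\|P\|_{\mathbb T}$ is at most twice the maximum over $8p$ equally spaced points. We call this the *grid bound*. Auxiliary symbols are local to each proof.

## 3 The Model and its Estimators

Let $X_t\in\mathbb R^d$ be a centered stationary Gaussian process with
$$X_t=\sum_{l=1}^pA_lX_{t-l}+\epsilon_t,\tag{3.1}$$
where $\epsilon_t\sim N(0,\Sigma_\epsilon)$ is independent of the past. We observe $X_1,\dots,X_T$ and put $n=T-p$. The lag window is $\widetilde X_t=(X_{t-1}^\top,\dots,X_{t-p}^\top)^\top$, with covariance $\widetilde\Sigma$. The design matrix $\widetilde{\mathbf X}$ has rows $\widetilde X_{p+1}^\top,\dots,\widetilde X_T^\top$, and $\widetilde\Sigma_n=\widetilde{\mathbf X}^\top\widetilde{\mathbf X}/n$.

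Fix one response series. Its equation is $Y=\widetilde{\mathbf X}\theta^*+\epsilon$, with noise variance $\sigma^2$ and at most $s_0\ge1$ nonzero coefficients. The other equations may be dense. The Lasso Granger estimator and its de-biased version are
$$\hat\theta\in\arg\min_\theta\frac{\|Y-\widetilde{\mathbf X}\theta\|^2}{2n}+\lambda\|\theta\|_1,\qquad
\hat\theta^u_i=\hat\theta_i+\frac1n m_i^\top\widetilde{\mathbf X}^\top(Y-\widetilde{\mathbf X}\hat\theta),\tag{3.2}$$
where $m_i$ solves
$$\text{minimize } m^\top\widetilde\Sigma_nm\quad\text{subject to }\|\widetilde\Sigma_nm-e_i\|_\infty\le\mu.\tag{3.3}$$

Let $\mathcal A(z)=I-\sum_lA_lz^l$. We normalize the spectral density as
$$f(\omega)=\mathcal A(z)^{-1}\Sigma_\epsilon\mathcal A(z)^{-*},\qquad z=e^{-\mathrm i\omega}.$$
Let $\rho$ be the spectral radius of the companion matrix, that is, the largest $|z|^{-1}$ over the roots of $\det\mathcal A$. We call $1/(1-\rho)$ the *relaxation time*.

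## 4 Persistence behind a Well-Conditioned Window

The extremal processes have no correlation at short lags. All their correlation sits near the far end of the window.

Fix $\beta\in(0,1)$, and put $k=\sin(\pi\beta/2)$ and $\ell=\lfloor p/2\rfloor$. Define $\gamma^\pm(0)=1$ and
$$\gamma^\pm(h)=\begin{cases}0,&1\le h<p-\ell,\\[2pt] \pm\dfrac{k}{\pi(p-h-\beta/2)},&p-\ell\le h\le p-1.\end{cases}\tag{4.1}$$
Let $Z^\pm$ be the scalar Gaussian autoregression of order $p-1$ obtained from these values by the Yule–Walker equations. We regard it as a model of order $p$, and denote its spectral density by $f^\pm$.

**Lemma 4.1.** For all large $p$, the following hold with constants depending only on $\beta$.

(a) The window covariance of $Z^\pm$ has spectrum in $[1-k,1+k]$, and the innovation variance lies in $[1-k,1]$.

(b) $f^-(0)\lesssim p^{-\beta}$ and $f^+(0)\gtrsim p^{\beta}$.

(c) The autoregressive polynomial of $Z^+$ has a real root $1/\varrho$ with $0<1-\varrho\lesssim p^{-1-\beta}$. There is $u\in\mathbb R^p$ with $\|u\|\asymp1$ and $\sum_ju_j\ge\sqrt p/4$ such that $y_t=u^\top\widetilde Z^+_t$ is a unit-variance AR(1) process with coefficient $\varrho$.

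We call $y_t$ the *slow mode*. It barely moves over any period much shorter than $p^{1+\beta}$, although the window that defines it is completely replaced every $p$ steps.

## 5 Main Theory

We work under two assumptions.

**Assumption 5.1.** $aI\preceq\widetilde\Sigma\preceq bI$ for constants $0<a\le b$.

**Assumption 5.2.** $\Sigma_\epsilon\succeq\tau I$ for a constant $0<\tau\le a$.

The first is Assumption 5.3 of Chaudhry et al., and for Gaussian processes it implies their sub-Gaussian assumption. The second cannot be omitted, as a unit-variance AR(1) process with coefficient near one shows. Put
$$\kappa=\frac ba,\qquad k=\frac{\kappa-1}{\kappa+1},\qquad\beta=\frac2\pi\arcsin k\in[0,1).$$
Unless stated otherwise, constants depend only on $a,b,\tau$.

**Theorem 5.3.** Under Assumptions 5.1 and 5.2, for all $p$, $d$ and $\omega$,
$$c\,p^{-\beta}I\preceq f(\omega)\preceq C\,p^{\beta}I,\qquad \frac1{1-\rho}\le C\,p^{1+\beta}.$$
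If $\kappa>1$, each of the three bounds is attained up to a constant for all large $p$, already with $d=1$.

We turn to estimation. Define
$$\delta_s=\sup\big\{|v^\top(\widetilde\Sigma_n-\widetilde\Sigma)v|:\|v\|_0\le s,\ \|v\|\le1\big\},$$
and let $L=\log(2npd)$ and $\Lambda=\min\{p^\beta,1+n/p\}$. Splitting at $p=n^{1/(1+\beta)}$ shows that, for every $p$,
$$n/\Lambda\ge\tfrac12\,n^{1/(1+\beta)}.\tag{5.1}$$

**Theorem 5.4.** Suppose Assumptions 5.1 and 5.2 hold.

(a) If $s\Lambda L^4\le n$, then $\delta_s\le C\sqrt{s\Lambda L^4/n}$ with probability at least $1-1/(npd)$.

(b) If $s_0\Lambda L^4\le cn$ and $\lambda\ge8b\sqrt{L/n}$, then with probability at least $1-2/(npd)$,
$$\|\hat\theta-\theta^*\|\le6\lambda\sqrt{s_0}/a,\qquad\|\hat\theta-\theta^*\|_1\le24\lambda s_0/a.$$

The error bounds in (b) are those for independent rows. By (5.1), they hold for every lag order once $s_0\le c\,n^{1/(1+\beta)}/L^4$. Part (a) with $s=2$ gives
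$$\|\widetilde\Sigma_n-\widetilde\Sigma\|_\infty\lesssim L^2n^{-1/(2+2\beta)}.$$
Neither exponent can be improved.

**Theorem 5.5.** Let $\kappa>1$.

(a) For each $\gamma\in(1/(1+\beta),1)$ there are $\delta>0$ and models satisfying Assumptions 5.1 and 5.2, with $d=3$, $p=\lfloor n^\gamma\rfloor$ and $s_0=2p$, such that
$$\mathbb P\Big(\inf_{\lambda\ge n^{-1/2}}\|\hat\theta-\theta^*\|\ge n^{\delta}\sqrt{s_0/n}\Big)\to1.$$
In these models the smallest eigenvalue of $\widetilde\Sigma_n$ restricted to the support of $\theta^*$ tends to zero in probability.

(b) For each $\beta'\in(0,\beta)$ there are $c'>0$ and models satisfying both assumptions, with $p=\lfloor n^{1/(1+\beta')}\rfloor$ and $d=2p+1$, such that for large $n$
$$\mathbb P\big(\|\widetilde\Sigma_n-\widetilde\Sigma\|_\infty\ge c'\,n^{-1/(2+2\beta')}\big)\ge1/60.$$

Table 1 shows that moderate condition numbers already change the exponents substantially.

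*Table 1: Worst-case orders. The last two columns omit factors $n^{o(1)}$ and take $pd$ polynomial in $n$.*

| $\kappa$ | $\beta$ | Relaxation time | Sparsity threshold | Covariance error |
|---|---|---|---|---|
| $3$ | $1/3$ | $p^{4/3}$ | $n^{3/4}$ | $n^{-3/8}$ |
| $3+2\sqrt2$ | $1/2$ | $p^{3/2}$ | $n^{2/3}$ | $n^{-1/3}$ |
| $7+4\sqrt3$ | $2/3$ | $p^{5/3}$ | $n^{3/5}$ | $n^{-3/10}$ |
| $\to\infty$ | $\to1$ | $p^{2}$ | $n^{1/2}$ | $n^{-1/4}$ |

Theorem 5.5(b) casts doubt on the choice $\mu\asymp\sqrt{L/n}$ in (3.3). However, that constraint only involves products of the regressors with one regression residual. The residual turns out to be a difference of two finite moving averages of white noise, which restores the usual rate.

**Theorem 5.6.** Suppose Assumptions 5.1 and 5.2 hold, $n\to\infty$ and $\log(pd)=O(\log n)$. Let coordinate $i$ be a lag of series $j$, and let $w=\widetilde\Sigma^{-1}e_i$. Assume that

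(i) $s_0+\|w\|_0=o(\sqrt n/L)$, and

(ii) either $i$ is the first lag, or $\sum_{l}\|A_le_j\|^2\le\nu$ for a constant $\nu$.

Take $\lambda=\mu=K\sqrt{L/n}$ for a sufficiently large constant $K=K(a,b,\tau,\nu)$, and let $\hat\sigma^2=\|Y-\widetilde{\mathbf X}\hat\theta\|^2/n$. Then (3.3) is feasible with probability tending to one, $m_i^\top\widetilde\Sigma_nm_i-[\widetilde\Sigma^{-1}]_{ii}\to0$ in probability, and
$$\frac{\sqrt n\,(\hat\theta_i^u-\theta_i^*)}{\hat\sigma\,(m_i^\top\widetilde\Sigma_nm_i)^{1/2}}\xrightarrow{D}N(0,1).$$

The usual confidence intervals and p-values are therefore asymptotically valid. Condition (ii) bounds the outgoing coefficients of the tested series only. Chaudhry et al. state their normal limit without (ii) and without sparsity of $w$, and we do not prove that stronger statement. Simulations by Deshpande et al. (2023) indicate that it can fail for dense precision matrices.

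## 6 Worst-Case Designs

This section proves Theorem 5.5. Rescaling only changes constants, so we take $a=1-k$ and $b=1+k$. Both designs use copies of $Z^+$ built with an exponent $\beta'<\beta$, whose window spectrum lies in $[1-k',1+k']$ for some $k'<k$. Constants may now depend on $\beta'$.

We verify Assumption 5.1 by Minkowski's inequality. Adding a random vector whose covariance has norm at most $\eta^2$ moves the square roots of the extreme covariance eigenvalues by at most $\eta$. Assumption 5.2 follows in both designs from Lemma 4.1(a).

### 6.1 Failure of the Lasso rate

Choose $\beta'\in(0,\beta)$ with $\gamma(1+\beta')>1$. Let $Z,Z'$ be independent copies of $Z^+$, with slow modes $y_t,y_t'$ and vector $u$.

*The model.* Draw independent $\xi_0,\dots,\xi_{p-1}$, equal to $1$ with probability $2/3$ and to $-2$ otherwise. Put $g=\operatorname{sign}(\xi)$. Then $\mathbb E\,u^\top g\ge\sqrt p/12$ and $\operatorname{Var}(u^\top g)\lesssim1$. The $\xi_j$ are centered, so Chebyshev's inequality, Hoeffding's inequality and the grid bound give a realization with
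$$u^\top g\ge\sqrt p/24,\qquad\Big\|\sum_j\xi_jz^j\Big\|_{\mathbb T}\lesssim\sqrt{p\log p}.$$
Fix it, let $B=1/(\sqrt p\log p)$, and define the response by
$$Y_t=B\sum_{j=0}^{p-1}\xi_j(Z_{t-1-j}+Z'_{t-1-j})+\epsilon_t,$$
with independent standard normal noise. Any $2p$ consecutive values of $Z$ have covariance norm at most $4$. The window of the filtered term therefore has covariance norm $O(1/\log p)$, and Assumption 5.1 holds for large $n$.

*A nearly null direction.* Order the coordinates by series and put $v=(y_p'u,\,-y_pu,\,0)$. For $1\le h\le n$,
$$\mathbb E(v^\top\widetilde X_{p+h})^2=\mathbb E(y'_py_{p+h}-y_py'_{p+h})^2=2-2\varrho^{2h}\le4n(1-\varrho).$$
Hence $v^\top\widetilde\Sigma_nv=O_P(\eta_n)$, where $\eta_n=n^{1-\gamma(1+\beta')}\to0$. Since $\|v\|^2\asymp y_p^2+y_p'^2$, the eigenvalue claim follows.

*The norm of the design.* Split $\widetilde{\mathbf X}$ by series and into $\lceil n/p\rceil$ groups of at most $p$ consecutive rows. Each piece is Toeplitz. Its norm is at most $\|\sum_tW_tz^t\|_{\mathbb T}$, where the $W_t$ are at most $2p$ consecutive values of one series. At each $z$ this sum is Gaussian with variance $O(p)$. By the grid bound, each piece has expected squared norm $O(p\log p)$. Summing gives $\|\widetilde\Sigma_n\|=O_P(\log p)$.

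*The Lasso error.* Put $\Delta=\hat\theta-\theta^*$. The optimality condition is
$$\lambda\hat g=\widetilde{\mathbf X}^\top\epsilon/n-\widetilde\Sigma_n\Delta,\qquad\hat g\in\partial\|\hat\theta\|_1.$$
On the support, $|\theta_i^*|\ge B$, so $|\hat g_i-\operatorname{sign}\theta_i^*|\le2|\Delta_i|/B$. Also $v^\top\operatorname{sign}\theta^*=(y_p'-y_p)u^\top g$. Taking the inner product with $v$, we obtain for every $\lambda\ge n^{-1/2}$
$$\frac{|y_p'-y_p|\sqrt p}{24}\le\frac{|v^\top\widetilde{\mathbf X}^\top\epsilon|}{\sqrt n}+\|\Delta\|\Big(\sqrt{n\|\widetilde\Sigma_n\|\,v^\top\widetilde\Sigma_nv}+\frac{2\|v\|}B\Big).$$
Given $Z$ and $Z'$, the variable $v^\top\widetilde{\mathbf X}^\top\epsilon/\sqrt n$ is $N(0,v^\top\widetilde\Sigma_nv)$, so the first term is $o_P(1)$. The bracket is
$$\sqrt n\cdot O_P\big(\sqrt{\eta_n\log p}+\sqrt{p/n}\,\log p\big).$$
As $y_p'-y_p\sim N(0,2)$, part (a) holds for any $0<\delta<\frac12\min\{\gamma(1+\beta')-1,\,1-\gamma\}$. ∎

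### 6.2 Slow convergence of a sample variance

Here one series collects $p$ slow modes, one at each Fourier frequency. Let $\zeta=e^{2\pi\mathrm i/p}$. Take $2p$ independent copies $Z^j,Z'^j$ of $Z^+$, for $0\le j<p$, and set
$$W^j_t=\zeta^{jt}(Z_t^j+\mathrm iZ_t'^j).$$
The real and imaginary parts of $W^j$ form a stationary bivariate autoregression. Its window is an orthogonal transform of the window of $(Z^j,Z'^j)$. Define
$$V_t=\frac1{\sqrt p}\sum_j\operatorname{Re}\big[\zeta^{jt}(y_t^j+\mathrm iy_t'^j)\big]=\frac1{\sqrt p}\sum_{j,l}\operatorname{Re}\big[u_l\,\zeta^{j(l+1)}W^j_{t-1-l}\big].$$
This is a fixed linear function of the lag window. Its autocovariance at lag $h$ is
$$\varrho^{|h|}\,\frac1p\sum_j\cos(2\pi jh/p)=\varrho^{|h|}\,\mathbf 1\{p\text{ divides }h\}.$$
In particular, the window of $V$ has identity covariance. Add the series $Y_t=\eta V_t+\epsilon_t$, with independent standard normal noise. Assumption 5.1 holds for a small constant $\eta>0$.

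Our choice of $p$ gives $n(1-\varrho)\lesssim1$. Among $n$ consecutive times, at least $n^2/p$ ordered pairs are congruent modulo $p$. Therefore
$$\operatorname{Var}\Big(\frac1n\sum_tY_t^2\Big)=\frac2{n^2}\sum_{t,t'}\operatorname{Cov}(Y_t,Y_{t'})^2\ge\frac{2\eta^4\varrho^{2n}}p\gtrsim\frac1p.$$
A centered Gaussian quadratic form $Q$ satisfies $\mathbb EQ^4\le15(\mathbb EQ^2)^2$. The Paley–Zygmund inequality gives $\mathbb P(Q^2\ge\frac12\mathbb EQ^2)\ge1/60$, which proves part (b). ∎

## 7 Conclusion

A well-conditioned lag window forces a precise amount of mixing. The relaxation time is at most of order $p^{1+\beta}$, and the sample supports sparse estimation up to the exponent $1/(1+\beta)$. This always covers square-root sparsity, which allows de-biased Granger causal inference without a mixing assumption. We have not determined the logarithmic factors at the threshold, or whether condition (ii) of Theorem 5.6 is necessary. False discovery rate control over this class also remains open.

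## A Proof of Theorem 5.3

Sharpness follows from Lemma 4.1 after multiplying covariances by $(a+b)/2$. For the upper bounds, the idea is that the two ends of the window are nearly orthogonal in the Euclidean inner product. Their correlation in the inner product $\widetilde\Sigma^{-1}$ is then at most about $k$. We apply this to a test vector spread over all scales between $1$ and $p$.

**Step 1: the Christoffel–Darboux identity.** Let $\Gamma$ be the covariance of $(X_t,\dots,X_{t-p})$. It is positive definite by the two assumptions. Block inversion with respect to the first block, and then the last, gives
$$\Gamma^{-1}=\begin{pmatrix}0&0\\0&\widetilde\Sigma^{-1}\end{pmatrix}+\mathbf F^\top\mathbf F=\begin{pmatrix}\widetilde\Sigma^{-1}&0\\0&0\end{pmatrix}+\mathbf G^\top\mathbf G.\tag{A.1}$$
Here $\mathbf F=(F_0,\dots,F_p)=\Sigma_\epsilon^{-1/2}(I,-A_1,\dots,-A_p)$, and $\mathbf G=(G_0,\dots,G_p)$ gives the standardized residual of $X_{t-p}$ on the other blocks.

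Put $F(z)=\sum_lF_lz^l$ and $G(z)=\sum_lG_lz^l$. Let $E(z)=(I,zI,\dots,z^{p-1}I)^\top$ and $K(z,z')=E(z)^*\widetilde\Sigma^{-1}E(z')$. Then (A.1) yields
$$(1-\bar zz')K(z,z')=F(z)^*F(z')-G(z)^*G(z').\tag{A.2}$$
Since $K(z,z)\succ0$, the matrix $F(z)$ is invertible for $|z|<1$ and $G(z)$ is invertible for $|z|>1$. On the circle, $F^*F=G^*G$. Steps 2 to 5 prove
$$\|F\|_{\mathbb T}^2\le Cp^\beta.\tag{A.3}$$

**Step 2: reduction to a scalar function.** Fix $|\zeta|=1$. For $0\le r<1$ put $B_r=G(r\zeta)F(r\zeta)^{-1}$. By (A.2), $\|B_r\|<1$, and $F(\zeta/r)G(\zeta/r)^{-1}=B_r^*$ for $r>0$. Define
$$U_r=E(r\zeta)F(r\zeta)^{-1},\qquad V_r=r^{-1}E(\zeta/r)G(\zeta/r)^{-1}.$$
Substitution in (A.2) gives
$$U_r^*\widetilde\Sigma^{-1}U_{r'}=\frac{I-B_r^*B_{r'}}{1-rr'},\quad V_r^*\widetilde\Sigma^{-1}V_{r'}=\frac{I-B_rB_{r'}^*}{1-rr'},\quad U_r^*\widetilde\Sigma^{-1}V_{r'}=\frac{B_r^*-B_{r'}^*}{r-r'}.$$
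Let $\Phi_r=\operatorname{diag}(U_r,V_r)$ and $\Omega=\operatorname{diag}(\widetilde\Sigma^{-1},\widetilde\Sigma^{-1})$. Let $J$ swap the two halves of $\mathbb C^{2pd}$, and put $H_r=\begin{pmatrix}0&B_r^*\\B_r&0\end{pmatrix}$. The three identities become
$$\Phi_r^*\Omega\Phi_{r'}=\frac{I-H_rH_{r'}}{1-rr'},\qquad\Phi_r^*\Omega J\Phi_{r'}=\frac{H_r-H_{r'}}{r-r'}.$$
The matrix $M_r=(I+H_r)(I-H_r)^{-1}$ is positive definite, with norm $(1+\|B_r\|)/(1-\|B_r\|)$. It satisfies
$$(I-H_r)(M_r+M_{r'})(I-H_{r'})=2(I-H_rH_{r'}),$$
$$(I-H_r)(M_r-M_{r'})(I-H_{r'})=2(H_r-H_{r'}).$$
Fix a unit vector $e\in\mathbb C^{2d}$. Write $r=\tanh x$ and $r'=\tanh y$, and set
$$m(x)=e^*M_re,\qquad\psi(x)=\frac{\sqrt2}{\cosh x}\,\Phi_r(I-H_r)^{-1}e.$$
Then
$$\psi(x)^*\Omega\psi(y)=\frac{m(x)+m(y)}{\cosh(x-y)},\qquad\psi(x)^*\Omega J\psi(y)=\frac{m(x)-m(y)}{\sinh(x-y)}.\tag{A.4}$$
The matrix $J$ is unitary and commutes with $\Omega$. Letting $y\to x$ therefore gives $|m'|\le2m$ and $\|\psi(x)\|^2\le2b\,m(x)$. Finally,
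$$I-B_0^*B_0=\Sigma_\epsilon^{1/2}K(0,0)\Sigma_\epsilon^{1/2}\succeq(\tau/b)I,$$
so $m(0)\le4b/\tau$.

**Step 3: the test vector.** Let $c_0=2/(a+b)$. Assumption 5.1 gives $\|I-c_0\Omega^{-1}\|\le k$. Hence every vector $\Psi$ satisfies
$$\Psi^*\Omega J\Psi-k\,\Psi^*\Omega\Psi\le c_0\Psi^*J\Psi.\tag{A.5}$$
Take $\Psi=\int_0^Se^{-\beta x}\psi(x)\,dx$, and put
$$g(x)=e^{-2\beta x}m(x),\qquad h(x)=e^{\beta x}\Big(\frac1{\sinh x}-\frac k{\cosh x}\Big).$$
By (A.4) and symmetry, the left side of (A.5) equals
$$2\int_0^Sg(x)\ \mathrm{p.v.}\!\int_0^Sh(x-y)\,dy\,dx.$$
To justify the principal value, delete $|x-y|<\varepsilon$ and let $\varepsilon\to0$. The truncated inner integrals are dominated by a multiple of $1+|\log x|+|\log(S-x)|$.

The value of $\beta$ enters through the classical integrals of $\sinh(\beta x)/\sinh x$ and $\cosh(\beta x)/\cosh x$:
$$\mathrm{p.v.}\!\int_{\mathbb R}h=\pi\tan\frac{\pi\beta}2-\frac{\pi k}{\cos(\pi\beta/2)}=0.$$
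Moreover, $h(x)$ has the sign of $x$. Thus $P(x)=\int_x^\infty h$ and $Q(x)=-\int_{-\infty}^{-x}h$ are positive on $(0,\infty)$. Both are integrable, since they have a logarithmic singularity at zero and decay exponentially. The inner integral equals $Q(S-x)-P(x)$, so
$$2\int_0^Sg(x)Q(S-x)\,dx\le2\int_0^Sg(x)P(x)\,dx+c_0\Psi^*J\Psi.\tag{A.6}$$

**Step 4: the last term is small.** Let $D\ge1$ be a constant chosen below, and suppose $p\ge2D$. Put $r_0=1-D/p=\tanh S_0$, and let $S$ maximize $g$ on $[0,S_0]$.

The two halves of $\psi(x)$ lie in the ranges of $E(r\zeta)$ and $E(\zeta/r)$. Consequently $|\psi(x)^*J\psi(y)|\le\chi(x,y)\|\psi(x)\|\|\psi(y)\|$, where
$$\chi=\frac{\sum_{j<p}r^jr'^{\,p-1-j}}{\big(\sum_{j<p}r^{2j}\sum_{j<p}r'^{\,2j}\big)^{1/2}}\le2\sqrt{(1-r^2)(1-r'^2)}\sum_{j<p}r^jr'^{\,p-1-j}.$$
The inequality uses $r_0^{2p}\le1/2$. Now $dx=dr/(1-r^2)$, and
$$\int_0^{r_0}\frac{r^j\,dr}{\sqrt{1-r^2}}\le r_0^{j/2}\int_0^1\frac{r^{j/2}\,dr}{\sqrt{1-r^2}}\lesssim\frac{r_0^{j/2}}{\sqrt{j+1}}.$$
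It follows that
$$\iint_{[0,S_0]^2}\chi\lesssim r_0^{(p-1)/2}\sum_{j<p}\frac1{\sqrt{(j+1)(p-j)}}\lesssim e^{-D/4}.$$
Since $2bc_0\le4$, we obtain $c_0|\Psi^*J\Psi|\le C_1e^{-D/4}g(S)$ with $C_1$ absolute.

**Step 5: bounding $F$.** If $S\le1$, then $g(S)\le e^2m(0)$. Otherwise, $|(\log g)'|\le4$ shows that the left side of (A.6) is at least $2q\,g(S)$, where $q=e^{-4}\int_0^1Q$. For any $x_0>0$, (A.6) then gives
$$2q\,g(S)\le2e^{2x_0}m(0)\int_0^\infty P+g(S)\Big(2\int_{x_0}^\infty P+C_1e^{-D/4}\Big).$$
Choose $x_0$ and $D$, depending only on $\kappa$, so that the bracket is at most $q$. In both cases $g(S)\le C$, and therefore
$$m(S_0)\le Ce^{2\beta S_0}\le C(2p)^\beta.$$
As the unit vector was arbitrary, $(1-\|B_{r_0}\|)^{-1}\le Cp^\beta$. At $z=r_0\zeta$, (A.2) gives
$$F(z)^*(I-B_{r_0}^*B_{r_0})F(z)=(1-r_0^2)K(z,z)\preceq I/a.$$
Hence $\|F(r_0\zeta)\|^2\le Cp^\beta$ for every $\zeta$. Since $r_0^{-p}\le4^D$, (2.1) proves (A.3).

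If $p<2D$, then (A.3) is immediate. Indeed, $A=(A_1,\dots,A_p)$ satisfies $A\widetilde\Sigma A^\top\preceq bI$, so $\|A\|^2\le\kappa$.

**Step 6: the inverse and the roots.** Put $z=\zeta$ and $z'=r\zeta$ in (A.2), and differentiate at $r=1$:
$$K(\zeta,\zeta)=\zeta\,[G(\zeta)^*G'(\zeta)-F(\zeta)^*F'(\zeta)].\tag{A.7}$$
For a unit vector $v$, we have $\|G(\zeta)v\|=\|F(\zeta)v\|$. Thus (2.1) gives
$$p/b\le v^*K(\zeta,\zeta)v\le2p\,\|F\|_{\mathbb T}\,\|F(\zeta)v\|.$$
So $F(\zeta)$ is invertible, with $\|F(\zeta)^{-1}\|\le2b\|F\|_{\mathbb T}$. Since $f=(F^*F)^{-1}$, both spectral bounds follow from (A.3).

For $1\le|z|\le1+1/p$, (2.1) gives $\|F'(z)\|\le3p\|F\|_{\mathbb T}$. Hence $F$ stays invertible for $|z|\le1+cp^{-1-\beta}$, which bounds the relaxation time. ∎

## B Proof of Lemma 4.1

Put $\alpha=\beta/2$, so that $k=\sin\pi\alpha$. Let $\Sigma^\pm$ be the $p\times p$ Toeplitz matrix defined by (4.1).

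**Part (a).** The only nonzero off-diagonal entries join the first $\ell$ indices to the last $\ell$. With the latter listed in reverse order, that block is $\pm H$, where
$$H_{ij}=\frac k\pi\,\frac{\mathbf 1\{i+j<\ell\}}{i+j+1-\alpha},\qquad0\le i,j<\ell.$$
The numbers $1/(j+\frac12)$, $j\in\mathbb Z$, are the Fourier coefficients of a function of constant modulus $\pi$. The matrix $(1/(i+j+\frac12))_{i,j\ge0}$ therefore has norm at most $\pi$, and entrywise domination gives $\|H\|\le k$. This proves the spectral claim. The innovation variance is $\sigma_\pm^2=1/[(\Sigma^\pm)^{-1}]_{00}\in[1-k,1]$.

**Part (b).** Define $v_j$ by $\sum_{j\ge0}v_jx^j=(1-x)^{\alpha-1}$. Then $v_0=1$ and $0<v_j\lesssim(j+1)^{-\alpha}$. The beta integral and the reflection formula give
$$\sum_{j\ge0}\frac{v_j}{i+j+1-\alpha}=\int_0^1x^{i-\alpha}(1-x)^{\alpha-1}dx=\frac{\pi}{k}\,v_i.$$
Restricting $v$ to its first $\ell$ entries, we get for $i<\ell$
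$$[(I-H)v]_i=\frac k\pi\sum_{j\ge\ell-i}\frac{v_j}{i+j+1-\alpha}\le\sum_{j\ge0}\frac{v_j}{\max(\ell,j)}\lesssim\ell^{-\alpha}.$$
The matrix $(I-H)^{-1}=\sum_{j\ge0}H^j$ has nonnegative entries, so $[(I-H)^{-1}\mathbf 1]_0\gtrsim\ell^\alpha$. By reflection symmetry and the Yule–Walker equations,
$$[(I-H)^{-1}\mathbf 1]_0=[(\Sigma^-)^{-1}\mathbf 1]_0=\mathcal A^-(1)/\sigma_-^2.$$
Hence $f^-(0)=\sigma_-^2/\mathcal A^-(1)^2\lesssim p^{-\beta}$.

Let $\pi_j^\pm$ be the partial autocorrelations. They vanish for $j<p-\ell$. Changing the signs of the last $\ell$ coordinates turns $\Sigma^+$ into $\Sigma^-$, so $\pi_j^+=-\pi_j^-$ for all $j$. The Durbin–Levinson recursion gives
$$f^\pm(0)=\prod_{j=1}^{p-1}\frac{1+\pi_j^\pm}{1-\pi_j^\pm}.$$
Therefore $f^+(0)=1/f^-(0)\gtrsim p^\beta$.

**Part (c).** We use the notation and upper bounds of Appendix A for $Z^+$. Put $\phi=F(1)$. It is positive, because $F(0)>0$ and $F$ has no zero in $[0,1]$. By (b), $\phi^2\lesssim p^{-\beta}$.

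A real scalar stationary Gaussian process is reversible, so $G(z)=z^pF(1/z)$. Then (A.7) reads
$$p\phi^2-2\phi F'(1)=K(1,1)\ge p/2.$$
For large $p$ this gives $F'(1)\le-p/(8\phi)$. Let $x=16\phi^2/p$, which is at most $1/p$ for large $p$. Taylor's formula, (2.1) and (A.3) give
$$F(1+x)\le-\phi+Cx^2p^2\|F\|_{\mathbb T}=-\phi\,\big(1-O(p^{-\beta})\big)<0.$$
So $F$ has a root $1/\varrho\in(1,1+x)$, and $1-\varrho<x\lesssim p^{-1-\beta}$.

Define $u$ by
$$\sum_{j<p}u_jz^j=\sqrt{1-\varrho^2}\;\frac{F(z)}{1-\varrho z}.$$
Then $y_t-\varrho y_{t-1}$ is white noise of variance $1-\varrho^2$, so $y_t$ is a unit-variance AR(1) process. Part (a) gives $\|u\|\asymp1$. Finally,
$$\sum_ju_j=\phi\sqrt{\frac{1+\varrho}{1-\varrho}}\ge\frac\phi{\sqrt x}=\frac{\sqrt p}4.\qquad∎$$

## C Proof of Theorem 5.4

We use Theorem 3.1 of Krahmer et al. (2014). Let $\mathcal B$ be a set of matrices with Frobenius radius $d_F$, operator radius $d_2$, and Talagrand functional $\gamma_2$ in the operator norm. For a standard Gaussian vector $\xi$ and $t>0$,
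$$\sup_{B\in\mathcal B}\big|\|B\xi\|^2-\mathbb E\|B\xi\|^2\big|\le C[\gamma_2(\gamma_2+d_F)+d_Fd_2]+t\tag{C.1}$$
outside an event of probability at most
$$2\exp\Big(-c\min\Big\{\frac{t^2}{d_2^2(\gamma_2+d_F)^2},\frac t{d_2^2}\Big\}\Big).$$

**Part (a).** We may assume $s\le pd$. Let $\Gamma_T$ be the covariance of the whole sample. Theorem 5.3 gives $\|\Gamma_T\|\le Cp^\beta$. Splitting the sample into windows gives $\|\Gamma_T\|\le b\lceil T/p\rceil$. Hence
$$\|\Gamma_T\|\le C\Lambda.\tag{C.2}$$
Write the sample as $\Gamma_T^{1/2}\xi$, and define $B_v$ by $\widetilde{\mathbf X}v/\sqrt n=B_v\xi$. The map from the sample to $\widetilde{\mathbf X}v$ is a truncated convolution. Its norm is at most $N(v)=\|E(z)^\top v\|_{\mathbb T}\le\|v\|_1$. Thus
$$\|B_v\|_F^2=v^\top\widetilde\Sigma v,\qquad\|B_v\|\le C\sqrt{\Lambda/n}\;N(v).$$
Let $\mathcal N(t)$ be the covering number, at radius $t$ in the norm $N$, of the $s$-sparse vectors in the unit ball. A volume argument gives
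$$\log\mathcal N(t)\le s\log(pd)+s\log(1+2\sqrt s/t).$$

For larger radii we use Maurey's method. Each such $v$ is the mean of a random vector with values in $\{0,\pm\sqrt s\,e_i\}$. Average $q$ independent copies. Symmetrization, the sub-Gaussian tail of Rademacher sums in a Hilbert space, and the grid bound show that the expected $N$-distance to $v$ is $O(\sqrt{s\log(2p)/q})$. There are at most $(2pd+1)^q$ possible averages, so
$$\log\mathcal N(t)\le CsL^2/t^2\qquad(t\le\sqrt s).$$

Use the first bound on $(0,1]$ and the second on $[1,\sqrt s]$ in Dudley's integral. With $\eta=\sqrt{s\Lambda L^4/n}\le1$, we obtain $\gamma_2\le C\eta$. Also $d_2\le C\eta/L^2$ and $d_F\le\sqrt b$. Apply (C.1) with $t$ a large multiple of $\eta$. The failure probability is at most $2e^{-L}=1/(npd)$. ∎

Part (b) rests on a standard deterministic lemma, which we also need in Appendix D.

**Lemma C.1.** Suppose $\delta_{2s}\le a/50$, $\|v_0\|_0\le s$ and $\|z\|_\infty\le\lambda/2$. If $\Delta$ minimizes
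$$\tfrac12\Delta^\top\widetilde\Sigma_n\Delta-z^\top\Delta+\lambda\|v_0+\Delta\|_1,$$
then
$$\|\Delta\|\le6\lambda\sqrt s/a,\qquad\|\Delta\|_1\le24\lambda s/a,\qquad\Delta^\top\widetilde\Sigma_n\Delta\le18\lambda^2s/a.$$

*Proof.* Let $S$ be the support of $v_0$. Comparison with $\Delta=0$ gives
$$\Delta^\top\widetilde\Sigma_n\Delta\le\lambda(3\|\Delta_S\|_1-\|\Delta_{S^c}\|_1).$$
Hence $\|\Delta\|_1\le4\sqrt s\|\Delta\|$ and $\Delta^\top\widetilde\Sigma_n\Delta\le3\lambda\sqrt s\|\Delta\|$. Split $\Delta$ into blocks of $s$ entries in decreasing order of size. The Euclidean norms of the blocks sum to at most $\|\Delta\|+\|\Delta\|_1/\sqrt s\le5\|\Delta\|$. Therefore
$$\Delta^\top\widetilde\Sigma_n\Delta\ge(a-25\delta_{2s})\|\Delta\|^2\ge\tfrac a2\|\Delta\|^2,$$
and the three bounds follow. ∎

**Part (b).** By (a), with probability at least $1-1/(npd)$ we have $\delta_{2s_0}\le a/50$. On this event the diagonal of $\widetilde\Sigma_n$ is at most $2b$. For each coordinate $i$ and real $q$,
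$$\exp\Big(q\sum_t\widetilde X_{t,i}\epsilon_t-\tfrac12q^2\sigma^2\sum_t\widetilde X_{t,i}^2\Big)$$
has mean one, where $\epsilon_t$ now denotes the response noise. Since $\sigma^2\le b$, Markov's inequality gives
$$\mathbb P\Big(|[\widetilde{\mathbf X}^\top\epsilon]_i|>\frac{n\lambda}2,\ [\widetilde\Sigma_n]_{ii}\le2b\Big)\le2\exp\Big(-\frac{n\lambda^2}{16b^2}\Big)\le2e^{-4L}.$$
Take a union bound and apply Lemma C.1 with $v_0=\theta^*$ and $z=\widetilde{\mathbf X}^\top\epsilon/n$. ∎

## D Proof of Theorem 5.6

Let $s=s_0+\|w\|_0$. Since $\beta<1$ and $L\asymp\log n$, condition (i) and (5.1) give $s\Lambda L^4/n\to0$. By Appendix C, with probability tending to one,
$$\delta_{2s}\le a/50,\qquad\|\widetilde{\mathbf X}^\top\epsilon/n\|_\infty\le\lambda/2.\tag{D.1}$$

**Step 1: a representation of the residual.** Put $r_t=w^\top\widetilde X_t$. With $F,G$ from Appendix A, let
$$\xi_t=\sum_lF_lX_{t-l},\qquad\xi'_t=\sum_lG_lX_{t-l}.$$
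Each is a standard white noise, because $f=(F^*F)^{-1}=(G^*G)^{-1}$.

Let $R_{t,0},\dots,R_{t,p-1}$ be the blocks of $\widetilde\Sigma^{-1}\widetilde X_t$, and put $R_{t,-1}=0$. Applying (A.1) to $(X_t,\dots,X_{t-p})$ gives
$$R_{t+1,q}=R_{t,q-1}+F_q^\top\xi_t-G_q^\top\xi'_t\qquad(0\le q<p).$$
If coordinate $i$ is lag $q+1$ of series $j$, iteration yields
$$r_{t+1}=\sum_{l=0}^q(F_le_j)^\top\xi_{t-q+l}-\sum_{l=0}^q(G_le_j)^\top\xi'_{t-q+l}.\tag{D.2}$$
Both sums are moving averages of order less than $p$, and both have bounded variance. Under the second alternative in (ii), Parseval's identity gives
$$\sum_l\|G_le_j\|^2=\sum_l\|F_le_j\|^2\le(1+\nu)/\tau.$$
Under the first, $q=0$, and (A.2) gives $\|G_0\|\le\|F_0\|\le\tau^{-1/2}$. By (A.3) and the logarithmic bound for Fourier partial sums, both spectral densities are $O(p^\beta L^2)$.

**Step 2: feasibility.** Fix a column $x$ of $\widetilde{\mathbf X}$, and let $r=\widetilde{\mathbf X}w$. Denote their $n\times n$ covariance matrices by $\Gamma_x$ and $\Gamma_r$. The corresponding entry of $\widetilde\Sigma_nw-e_i$ is $(x^\top r-\mathbb Ex^\top r)/n$. This is a centered quadratic form in a standard Gaussian vector, with a matrix $Q$ satisfying
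$$\|Q\|_F^2=\operatorname{tr}(\Gamma_x\Gamma_r)/n^2,\qquad\|Q\|^2\le\|\Gamma_x\|\|\Gamma_r\|/n^2.$$

By (D.2), $\Gamma_r\preceq2(\Gamma_1+\Gamma_2)$, where $\Gamma_1,\Gamma_2$ are the covariances of the two moving averages. Let $c(h)$ be the autocovariance of the first, and $\gamma_x(h)$ that of $x$. The sequence $(1-|h|/n)_+c(h)$ is positive semidefinite and vanishes for $|h|\ge p$. By the Fejér–Riesz theorem it equals $\sum_lv_lv_{l+h}$ for some $v\in\mathbb R^p$ with $\|v\|^2=c(0)$. Assumption 5.1 then gives
$$\frac1n\operatorname{tr}(\Gamma_x\Gamma_1)=\sum_h(1-|h|/n)_+c(h)\gamma_x(h)=\sum_{l,l'}v_lv_{l'}\gamma_x(l-l')\le b\,c(0).$$
The same holds for $\Gamma_2$, so $\|Q\|_F\le C/\sqrt n$.

For the operator norm, (C.2) gives $\|\Gamma_x\|\lesssim\Lambda$. If $p\le n$, Step 1 gives
$$\|\Gamma_x\|\|\Gamma_r\|\lesssim\Lambda p^\beta L^2\lesssim n^{2\beta/(1+\beta)}L^2.$$
If $p>n$, then $\Lambda\le2$ and $\|\Gamma_r\|\le\|\Gamma_T\|\|w\|_1^2\lesssim s\le\sqrt n$. In either case $\|Q\|\le n^{-1/2-\delta}$ for some fixed $\delta>0$ and all large $n$.

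The Gaussian Hanson–Wright inequality bounds the quadratic form by $C(\|Q\|_F\sqrt L+\|Q\|L)$ outside an event of probability $2e^{-L}$. A union bound over the $pd$ columns shows that, for large $K$,
$$\mathbb P\big(\|\widetilde\Sigma_nw-e_i\|_\infty\le\mu/2\big)\to1.\tag{D.3}$$

**Step 3: the solution of (3.3).** Work on the events in (D.1) and (D.3). There the function
$$\tfrac12m^\top\widetilde\Sigma_nm-e_i^\top m+\mu\|m\|_1$$
is coercive. Let $\bar m$ be a minimizer. Its optimality conditions show that it is feasible for (3.3), and that $\bar m^\top\widetilde\Sigma_n\bar m=e_i^\top\bar m-\mu\|\bar m\|_1$. Every feasible $m$ thus satisfies $\bar m^\top\widetilde\Sigma_nm\ge\bar m^\top\widetilde\Sigma_n\bar m$, and so
$$m^\top\widetilde\Sigma_nm\ge\bar m^\top\widetilde\Sigma_n\bar m+(m-\bar m)^\top\widetilde\Sigma_n(m-\bar m).$$
It follows that $\widetilde{\mathbf X}m_i=\widetilde{\mathbf X}\bar m$. The statistic depends on $m_i$ only through this vector, so we may take $m_i=\bar m$. Lemma C.1, with penalty $\mu$, $v_0=w$ and $z=e_i-\widetilde\Sigma_nw$, gives
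$$\|m_i-w\|_1\lesssim s\mu,\qquad(m_i-w)^\top\widetilde\Sigma_n(m_i-w)\lesssim s\mu^2.$$
Also $|w^\top\widetilde\Sigma_nw-w_i|\le\mu\|w\|_1\to0$, where $w_i=[\widetilde\Sigma^{-1}]_{ii}\in[1/b,1/a]$. Hence both $m_i^\top\widetilde\Sigma_nm_i$ and $n^{-1}\sum_tr_t^2$ equal $w_i+o_P(1)$.

**Step 4: the limit.** By (3.2),
$$\sqrt n(\hat\theta_i^u-\theta_i^*)=\frac1{\sqrt n}\sum_tr_t\epsilon_t+\frac{(m_i-w)^\top\widetilde{\mathbf X}^\top\epsilon}{\sqrt n}+\sqrt n\,(e_i-\widetilde\Sigma_nm_i)^\top(\hat\theta-\theta^*).$$
By Hölder's inequality, the last two terms are $O_P(sL/\sqrt n)=o_P(1)$. The first is a martingale with conditional variance $\sigma^2w_i+o_P(1)$, and the fourth moments of its increments sum to $O(1/n)$. After division by $\sigma\sqrt{w_i}$, it converges to $N(0,1)$ by the martingale central limit theorem (Hall & Heyde, 1980).

Finally, Lemma C.1 gives $\|\widetilde{\mathbf X}(\hat\theta-\theta^*)\|^2/n=o_P(1)$, so $\hat\sigma/\sigma\to1$ in probability. Slutsky's theorem completes the proof. ∎
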